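\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cvd}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sep}{sep}

\title{\bf\large Polynomial Separation of Convex Sets in Groups\\ and Applications to Integer Duality}
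\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Disjoint convex sets in a commutative group need not be separable by an additive function, even in $\Z^2$. We prove that any two disjoint finite convex subsets of $\Z^d$ are strictly separated by a polynomial of degree $O(d\log^2 d)$, whatever their size and shape, while degree $d$ can be necessary. Infinite convex sets are separated lexicographically with the same degree. More generally, we characterize the commutative groups that admit a separation theorem of bounded degree, and we determine the least such degree for every group up to a squared logarithmic factor. The key result is that every finitely supported measure on $\Z^d$ can be reweighted by a sum of squares of nearly linear degree so that its barycenter becomes a lattice point. As applications, we obtain a Farkas lemma, zero duality gap and saddle points for convex problems in groups, with no constraint qualification. For mixed-integer programs with a bounded relaxation, the multipliers are rational functions whose degree depends only on the number of integer variables.

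\section{Introduction}

Duality in convex optimization rests on the separation of disjoint convex sets \cite{Roc70}. Over the integers separation fails, and a duality gap appears. It is natural to ask what can replace the separation theorem when division is not available.

Borwein and Giladi \cite{BG18} introduced a convexity in commutative groups which, in $\Z^d$, is the usual lattice convexity. Li and Mastroeni studied separation and optimality conditions for it, first in $\Z^d$ \cite{LM20} and then in general groups \cite{LM25}. In their recent paper \cite{LM26}, they separate a point from any convex set that misses it and has nonempty pseudo relative core. To separate two convex sets $C$ and $D$ they require $C-D$ to be convex, which is guaranteed in uniquely divisible groups \cite[Theorems 5.4 and 5.5]{LM26}. Some such hypothesis is unavoidable for additive functions. The lines $x_1=x_2$ and $x_1+x_2=1$ are disjoint convex subsets of $\Z^2$, each equal to its pseudo relative core, and they cross in $\R^2$.

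The usual response has been to keep linear functions and restrict the sets, as in the work of Murota \cite{Mur03}, Kiselman \cite{Kis08}, and Kashimura, Numata and Takemura \cite{KNT}. Here we keep all convex sets and allow products of additive functions, that is, polynomials. Any two disjoint finite subsets of $\Z^d$ are separated by some polynomial, so the issue is the degree. The bounds given by interpolation or approximation grow with the size of the sets relative to their distance; see for instance \cite{Gun21,KLLMN}. The question is whether convexity bounds the degree in terms of the group alone. To our knowledge, no such bound was known for $\Z^d$.

We answer this question for every commutative group $X$. Let $\delta(X)$ be the supremum of those $r$ for which $\Z^r$ is isomorphic to a convex subgroup of $X$ modulo torsion. For example, $\delta(\Z^d\times\R^n)=d$. The paper contains three main results.

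\begin{itemize}
\item Let $\sep(X)$ be the least degree that suffices to separate strictly any two finite subsets of $X$ with disjoint convex hulls. We prove that
\[
\delta(X)\ \le\ \sep(X)\ \le\ 2+c\,\delta(X)\log^2(\delta(X)+1)
\]
for an absolute constant $c$, and we determine the groups with $\sep(X)=1$ (Theorem \ref{T:degree}). The same degree suffices for arbitrary disjoint convex sets, with no assumption on their cores, if lexicographic or non-Archimedean values are allowed (Theorem \ref{T:convex}).

\item We show that every finitely supported measure on $X$ can be multiplied by a sum of squares, of degree nearly linear in $\delta(X)$, so that its barycenter belongs to $X$ (Theorem \ref{T:main}). This statement takes the place of divisibility in the classical arguments.

\item We prove a Farkas lemma, a zero duality gap theorem and a saddle point theorem with multipliers of bounded degree (Theorems \ref{T:farkas}--\ref{T:mixed}). For convex programs with $d$ integer variables and a bounded relaxation, rational multipliers of degree $O(d\log^2d)$ close the duality gap, and degree $2d$ can be necessary. The bound does not depend on the data, the number of constraints or the number of continuous variables.
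\end{itemize}

The duality results closest to ours are those of Baes, Oertel and Weismantel \cite{BOW16} and Basu et al.\ \cite{BCCWW}, which are based on lattice-free polyhedra. In \cite{BOW16}, under a Slater condition, a selection map assigns one of $2^d$ multiplier vectors to each mixed-integer point. Algebraic certificates were given by Lasserre. Their degree is linear in $d$ for $0/1$ programs \cite{Las02}, but the degree bound in his Farkas lemma for general integer programs depends on the data \cite{Las04}.

The main outside ingredient of our proof is the subspace flatness theorem. It originates in the work of Kannan and Lov\'asz \cite{KL88} and was proved with a polylogarithmic factor by Reis and Rothvoss \cite{RR23}. We use the logarithmic version of Wang and Xue \cite{WX26}. Fixing several integer coordinates at once in a thin projection is an idea from Dadush's algorithm for integer programming \cite{Dad12}. Reweighting by squares is a familiar tool in the analysis of semidefinite hierarchies; see Barak, Kothari and Steurer \cite{BKS17}.

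Section 2 fixes the terminology. Section 3 shows that a convex body without interior lattice points has a projection whose lattice points admit interpolation of low degree. Section 4 proves the reweighting theorem. The separation theorems are derived in section 5, and the applications to optimization in section 6.

\section{Basic concepts and notations}

Throughout, $X$ is a commutative group and $\N$ is the set of positive integers. Let $\iota:X\to V:=X\otimes_{\Z}\R$ be the canonical map and put $G:=\iota(X)$. We use the following standard facts. The kernel of $\iota$ is the torsion subgroup. Elements of $G$ that are independent over $\Z$ are linearly independent in $V$, and the rank of $X$ is $\dim V$. The additive functions $X\to\R$ are the compositions of $\iota$ with the linear functionals on $V$. A real additive function on a subgroup extends to the whole group.

\begin{definition}{\rm (Convex set and convex function) \cite{BG18}}
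A set $C\subseteq X$ is convex if the relations
\begin{equation}\label{E:comb}
rx=\sum_{i=1}^n r_ix_i,\qquad r=\sum_{i=1}^n r_i,\qquad r_i\in\N,\quad x_i\in C,\quad x\in X
\end{equation}
imply $x\in C$. A function $f:C\to\R$ on a convex set is convex if \eqref{E:comb} implies $rf(x)\le\sum_i r_if(x_i)$, and concave if $-f$ is convex.
\end{definition}

For any $C\subseteq X$, the convex hull $\conv C$ consists of the points $x$ that satisfy a relation \eqref{E:comb} \cite[Proposition 1]{BG18}.

\begin{definition}{\rm (Polynomial and sum of squares)}
The space $\cP_k$ of polynomials of degree at most $k$ on $X$ is the real linear span of the products of at most $k$ additive functions, the empty product being $1$. We denote by $\Sigma_k\subseteq\cP_{2k}$ the cone of finite sums of squares of elements of $\cP_k$.
\end{definition}

Both sets are invariant under translations. On $\Z^d$ these are the ordinary polynomials. When we work in a Euclidean space, as in sections 3 and 4, the same symbols refer to ordinary polynomials.

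\begin{definition}{\rm (Measure and barycenter)}
A measure is a nonzero, nonnegative, finitely supported function $\mu$. We write $\mu(h):=\sum_x\mu(x)h(x)$. A point $z\in X$ is a barycenter of a measure $\mu$ on $X$ if $\mu(a)=a(z)\mu(1)$ for every additive function $a:X\to\R$.
\end{definition}

Equivalently, $\iota(z)$ is the usual mean of $\mu$ in $V$. A measure need not have a barycenter in $X$.

\begin{proposition}\label{P:jensen}
Let $z\in X$ be a barycenter of $\mu$, and let $C$ be a convex set containing $\supp\mu$. Then $z\in C$, and $f(z)\mu(1)\le\mu(f)$ for every convex function $f:C\to\R$.
\end{proposition}
\pf Consider the probability vectors $w$ on $\supp\mu$ with $\sum_x w_x\iota(x)=\iota(z)$. They form a polytope containing $\mu/\mu(1)$. It is a rational polytope, as one sees by using a basis of the free group generated by $\iota(z)$ and $\iota(\supp\mu)$. The function $w\mapsto\sum_xw_xf(x)$ attains its minimum at a vertex $w$, which is rational. Choose $r\in\N$ such that all $r_x:=rw_x$ are integers. Then $rz-\sum_x r_xx$ is a torsion element, and after replacing $r$ by a multiple it is zero. Hence $z\in C$ and $f(z)\le\sum_xw_xf(x)\le\mu(f)/\mu(1)$.
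\cvd

A subgroup $H$ of $G$ is convex if and only if $x\in G$, $n\in\N$ and $nx\in H$ imply $x\in H$.

\begin{definition}{\rm (Lattice rank)}
The lattice rank $\delta(X)=\delta(G)$ is the supremum of the integers $r\ge0$ such that $G$ has a convex subgroup isomorphic to $\Z^r$.
\end{definition}

Clearly $\delta(X)$ is at most the rank of $X$. If $X$ is semidivisible, that is, $pX=X$ for some prime $p$, then $pH=H$ for every convex subgroup $H$ of $G$, so $\delta(X)=0$. A finitely generated convex subgroup of $\Z^d\times\R^n$ meets $\{0\}\times\R^n$ trivially, so $\delta(\Z^d\times\R^n)=d$.

\begin{proposition}\label{P:rank}
The following statements hold.
\begin{itemize}
\item[\rm(i)] If $H$ is a convex subgroup of $G$ and $\varphi:H\to\Z^k$ is a surjective homomorphism, then $\delta(\ker\varphi)+k\le\delta(G)$.
\item[\rm(ii)] Let $E\subseteq V$ be the linear span of a finite subset of $G$, and let $H:=G\cap E$. There are $r\le\delta(G)$ and a linear map $\psi:E\to\R^r$ such that $\psi(H)=\Z^r$ and $H\cap\psi^{-1}(y)$ is dense in $\psi^{-1}(y)$ for every $y\in\Z^r$.
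\end{itemize}
\end{proposition}
\pf (i) We have $H=\ker\varphi\oplus F$ with $F\cong\Z^k$. If $H'\cong\Z^j$ is convex in $\ker\varphi$, then $H'\oplus F$ is convex in $H$, and hence in $G$.

(ii) The closure $\overline H$ is a closed subgroup that spans $E$. By the structure theorem for closed subgroups of a Euclidean space, $\overline H=\psi^{-1}(\Z^r)$ for some linear surjection $\psi:E\to\R^r$. Each fiber over $\Z^r$ is open in $\overline H$, so $H$ is dense in it. Since $H$ is convex in $G$, (i) gives $r\le\delta(G)$.
\cvd

We shall repeatedly use the following case of separation in finite dimension \cite[Theorem 11.3]{Roc70}.

\begin{lemma}\label{L:alt}
Let $F$ be a nonempty finite set and let $\cC\subseteq\R^F$ be a convex cone containing $0$. Either $\cC$ contains a strictly positive function, or there is a measure $\mu$ on $F$ with $\mu(h)\le0$ for all $h\in\cC$.
\end{lemma}

\section{Convex bodies and interpolation in lattices}

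In this section convexity has its usual meaning. A convex body is a compact convex set with nonempty interior, and it is symmetric if it equals its negative. The polar of a symmetric body $Q$ is $Q^\circ:=\{u:\langle u,x\rangle\le1\ \forall x\in Q\}$. The covering radius of a convex body $K\subseteq\R^n$ is
\[
\cov(K):=\min\{t\ge0: tK+\Z^n=\R^n\}.
\]
A \emph{lattice projection} of rank $k\ge1$ is a linear map $\varphi:\R^n\to\R^k$ with $\varphi(\Z^n)=\Z^k$. For $n\ge0$ put
\begin{equation}\label{E:const}
\gamma_n:=1+\sum_{j=1}^n (j!)^{-1/j},\qquad A_n:=\lceil 361\gamma_n^2\rceil,\qquad \kappa(n):=nA_n+1 .
\end{equation}
These sequences are nondecreasing. Since $j!\ge(j/e)^j$, we have $\gamma_n=O(\log n)$ and $\kappa(n)=O(n\log^2n)$.

\begin{lemma}\label{L:flat}{\rm (Subspace flatness) \cite[Theorem 1.2 and the display following it]{WX26}}
For every convex body $K\subseteq\R^n$ there is a lattice projection $\varphi$, of some rank $k$, such that
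$\cov(K)\le\gamma_n\vol_k(\varphi K)^{-1/k}$.
\end{lemma}

\begin{lemma}\label{L:vol}
Let $K,Q\subseteq\R^k$ be convex bodies, with $Q$ symmetric.
\begin{itemize}
\item[\rm(i)] {\rm \cite{RS57}} $\vol_k(K-K)\le4^k\vol_k(K)$.
\item[\rm(ii)] {\rm \cite{RS58}} If $Q_1:=Q\cap(\R^j\times\{0\})$ and $Q_2$ is the projection of $Q$ onto the last $k-j$ coordinates, then $\vol_j(Q_1)\vol_{k-j}(Q_2)\le\binom kj\vol_k(Q)$. Here $\vol_0:=1$.
\item[\rm(iii)] {\rm \cite{Kup08}} $\vol_k(Q)\vol_k(Q^\circ)\ge1/k!$.
\end{itemize}
\end{lemma}

We apply Lemma \ref{L:flat} twice, first to a body and then to the polar of a projection of its difference body.

\begin{proposition}\label{P:thin}
Let $K\subseteq\R^n$ be a convex body with $\inte K\cap\Z^n=\emptyset$. There is a lattice projection $\varphi$, of some rank $k$, such that $Q:=\varphi(K-K)$ satisfies $\cov(Q^\circ)\le4\gamma_n^2k$.
\end{proposition}
\pf Every translate of $\cov(K)K$ contains a lattice point, while for $t<1$ some translate of $tK$ lies in $\inte K$. Hence $\cov(K)\ge1$. Put $\rho:=4\gamma_n$. By Lemmas \ref{L:flat} and \ref{L:vol} (i), there is a lattice projection $\varphi$, of some rank $k$, for which $Q:=\varphi(K-K)$ has volume at most $\rho^k$. Choose one with $k$ minimal.

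Let $\psi:\R^k\to\R^j$ be any lattice projection. We claim that $\vol_j(\psi Q^\circ)\ge(k\rho)^{-j}$. After applying a unimodular map to $Q^\circ$ and its inverse transpose to $Q$, we may assume that $\psi$ is the projection onto the first $j$ coordinates. In the notation of Lemma \ref{L:vol} (ii), $\psi Q^\circ$ is then the polar of $Q_1$ in $\R^j$. If $j<k$, then $Q_2$ is the image of $K-K$ under a lattice projection of rank $k-j$, so minimality gives $\vol_{k-j}(Q_2)\ge\rho^{k-j}$. This inequality is trivial for $j=k$. Therefore
\[
\vol_j(Q_1)\le\binom kj\rho^j\le\frac{(k\rho)^j}{j!},
\]
and Lemma \ref{L:vol} (iii) proves the claim. Applying Lemma \ref{L:flat} to $Q^\circ$ now gives $\cov(Q^\circ)\le\gamma_kk\rho\le4\gamma_n^2k$.
\cvd

The covering radius of the polar body controls interpolation. For other estimates of the interpolation degree of the lattice points in a convex body, see \cite{AI20,Gun21}.

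\begin{proposition}\label{P:interp}
Let $Q\subseteq\R^k$ be a symmetric convex body, $c\in\R^k$ and $N:=\lfloor90\cov(Q^\circ)\rfloor$. Every real function on $S:=(c+5Q)\cap\Z^k$ is the restriction of a polynomial of degree at most $N$.
\end{proposition}
\pf Suppose not. Then there is a nonzero $w:S\to\R$ with $\sum_{x\in S}w(x)p(x)=0$ for all $p\in\cP_N$. Put $R:=\cov(Q^\circ)$ and
\[
\Phi(\theta):=\sum_{x\in S}w(x)e^{2\pi i\langle\theta,x-c\rangle},\qquad\theta\in\R^k.
\]
The function $|\Phi|$ is $\Z^k$-periodic and not identically zero. So it attains its maximum $M>0$ at some $\theta_0\in RQ^\circ$.

The function $\phi(t):=\Phi(t\theta_0)$ is bounded by $M$ on $\R$ and has exponential type at most $10\pi R$. Bernstein's inequality \cite[Theorem 11.1.2]{Boa54} states that an entire function of exponential type at most $\tau$, bounded by $M$ on $\R$, has derivative bounded by $\tau M$ on $\R$. Thus $|\phi^{(N+1)}|\le(10\pi R)^{N+1}M$. By the choice of $w$, the derivatives of $\phi$ of orders $0,\dots,N$ vanish at $0$. Taylor's formula gives
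\[
M=|\phi(1)|\le\frac{(10\pi R)^{N+1}}{(N+1)!}M\le\Big(\frac{10\pi eR}{N+1}\Big)^{N+1}M<M,
\]
because $N+1>90R>10\pi eR$. This is a contradiction.
\cvd

\section{Reweighted barycenters in lattices and groups}

For a measure $\mu$ on $\R^n$ and an integer $m\ge0$, let
\[
K_m(\mu):=\Big\{\frac{1}{\mu(\sigma)}\sum_x\mu(x)\sigma(x)\,x\ :\ \sigma\in\Sigma_m,\ \mu(\sigma)>0\Big\}
\]
be the set of means of the measures $\sigma\mu$. We denote by $\varphi_*\mu$ the image of $\mu$ under a map $\varphi$.

\begin{proposition}\label{P:K}
The sets $K_m(\mu)$ are compact and convex, and they increase with $m$. Moreover:
\begin{itemize}
\item[\rm(i)] If $s\in\cP_j$ and $s^2\mu\ne0$, then $K_m(s^2\mu)\subseteq K_{m+j}(\mu)$.
\item[\rm(ii)] If $\varphi$ is linear, then $K_m(\varphi_*\mu)\subseteq\varphi K_m(\mu)$.
\item[\rm(iii)] If $\supp\mu$ affinely spans $\R^n$, then $K_1(\mu)$ has nonempty interior.
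\end{itemize}
\end{proposition}
\pf Regard $\cP_m$ as a subspace of $L^2(\mu)$, identifying polynomials that agree on $\supp\mu$. Then $K_m(\mu)$ is the convex hull of the image of its unit sphere under $s\mapsto\sum_x\mu(x)s(x)^2x$. This gives compactness and convexity. Monotonicity, (i) and (ii) follow from the definition.

For (iii), let $b$ and $\Gamma$ be the mean and the covariance matrix of $\mu/\mu(1)$. The matrix $\Gamma$ is invertible. The mean of $(1+\langle u,x-b\rangle)^2\mu$ is a smooth function of $u$, equal to $b+2\Gamma u+O(\|u\|^2)$. Its values cover a neighborhood of $b$ by the inverse function theorem.
\cvd

The support of $\mu$ may extend far beyond $K_m(\mu)$. The next lemma shows that it cannot lie entirely far away.

\begin{lemma}\label{L:local}
Let $Q\subseteq\R^k$ be a symmetric convex body and let $\nu$ be a measure on $\R^k$ with $K_k(\nu)\subseteq c+Q$. Then $\supp\nu$ meets $c+5Q$.
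\end{lemma}
\pf We may assume that $c=0$ and $\nu(1)=1$. Fix $u\in Q^\circ$ and put $\ell:=\langle u,\cdot\rangle$. Let $J$ be the operator on $\cP_k\subseteq L^2(\nu)$ given by multiplication by $\ell$ followed by orthogonal projection onto $\cP_k$. It is symmetric, and the hypothesis gives
\[
|\langle Js,s\rangle|=|\nu(\ell s^2)|\le\nu(s^2),\qquad s\in\cP_k.
\]
Hence $\|J\|\le1$. Since $J\ell^i=\ell^{i+1}$ for $i<k$, we obtain $\nu(\ell^{2k})=\|J^k1\|^2\le1$.

Let $U$ be a maximal $\frac12$-separated subset of $Q^\circ$ in the norm with unit ball $Q^\circ$. Comparing volumes gives $|U|\le5^k$. By maximality, the norm $\|\cdot\|_Q$ with unit ball $Q$ satisfies $\|x\|_Q\le2\max_{u\in U}\langle u,x\rangle$. Consequently
\[
\nu\big(\|\cdot\|_Q^{2k}\big)\le4^k\sum_{u\in U}\nu\big(\langle u,\cdot\rangle^{2k}\big)\le20^k,
\]
and some $x\in\supp\nu$ has $\|x\|_Q\le\sqrt{20}<5$.
\cvd

On a lattice, this estimate has an exact consequence for the whole support.

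\begin{proposition}\label{P:exact}
Let $Q\subseteq\R^k$ be a symmetric convex body and $N:=\lfloor90\cov(Q^\circ)\rfloor$. Let $\mu$ be a measure on $\Z^k$ with $K_{N+1+k}(\mu)\subseteq c+Q$. Then every real function on $\supp\mu$ is the restriction of a polynomial of degree at most $N$.
\end{proposition}
\pf Let $p\in\cP_{N+1}$. By Proposition \ref{P:interp}, there is $q\in\cP_N$ such that $s:=p-q$ vanishes on $(c+5Q)\cap\Z^k$. Suppose that $s^2\mu\neq0$. Then $K_k(s^2\mu)\subseteq c+Q$ by Proposition \ref{P:K} (i), so the support of $s^2\mu$ meets $c+5Q$ by Lemma \ref{L:local}. This contradicts the choice of $s$. Hence $p=q$ on $\supp\mu$.

It follows that the space of restrictions of $\cP_N$ to $\supp\mu$ is closed under multiplication by the coordinates. It therefore contains the restrictions of all polynomials, and these are all the functions on the finite set $\supp\mu$.
\cvd

We now arrive at a dichotomy. Either a lattice point can be reached, or $k$ integer coordinates can be fixed at a cost in degree proportional to $k$.

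\begin{proposition}\label{P:dich}
Let $r\ge1$, let $A\ge A_r$ be an integer, and let $\mu$ be a measure on $\Z^r$ whose support affinely spans $\R^r$. At least one of the following statements holds.
\begin{itemize}
\item[\rm(i)] The interior of $K_{Ar}(\mu)$ contains a point of $\Z^r$.
\item[\rm(ii)] There are a lattice projection $\varphi$ of rank $k\ge1$ and $s\in\cP_{Ak}$ such that $s^2\mu\ne0$ and $\varphi$ is constant on the support of $s^2\mu$.
\end{itemize}
\end{proposition}
\pf By Proposition \ref{P:K}, $K:=K_{Ar}(\mu)$ is a convex body. Assume that (i) fails, and take $\varphi$, $k$ and $Q$ from Proposition \ref{P:thin}. Since $\gamma_r\ge2$, the integer $N:=\lfloor90\cov(Q^\circ)\rfloor$ satisfies
\[
N+1+k\le360\gamma_r^2k+2k\le Ak\le Ar.
\]
For any $c\in\varphi K$, Proposition \ref{P:K} (ii) gives $K_{N+1+k}(\varphi_*\mu)\subseteq\varphi K\subseteq c+Q$. By Proposition \ref{P:exact}, some $q\in\cP_N$ is nonzero at exactly one point of $\supp\varphi_*\mu$. Then $s:=q\circ\varphi$ satisfies (ii).
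\cvd

\begin{theorem}\label{T:main}{\rm (Reweighting theorem)}
Let $X$ be a commutative group with $\delta:=\delta(X)<\infty$, and let $\mu$ be a measure on $X$. There is $\sigma\in\Sigma_{\kappa(\delta)}$ such that $\mu(\sigma)>0$ and $\sigma\mu$ has a barycenter in $X$.
\end{theorem}
\pf Passing to $\iota_*\mu$, we may assume that $X=G$. We prove by induction on $\delta$ that, for every integer $A\ge A_\delta$, one can take $\sigma\in\Sigma_{A\delta+1}$.

After a translation, $0\in\supp\mu$. Let $E\subseteq V$ be the span of $\supp\mu$. If $E=\{0\}$, take $\sigma:=1$. Otherwise let $H$, $r$ and $\psi$ be as in Proposition \ref{P:rank} (ii). Ordinary polynomials on $E$ extend to $V$, and so define polynomials on $G$ of no larger degree. If $r\ge1$, then Proposition \ref{P:dich} applies to $\psi_*\mu$. We distinguish two cases; only the first occurs when $\delta=0$.

Case 1. Either $r=0$, or $\psi_*\mu$ satisfies Proposition \ref{P:dich} (i). By Proposition \ref{P:K}, the set $K:=K_{Ar+1}(\mu)$ is a convex body in $E$, and there is a point $y\in\Z^r$ in $\inte(\psi K)=\psi(\inte K)$. Thus $\inte K\cap\psi^{-1}(y)$ is a nonempty relatively open subset of $\psi^{-1}(y)$. It contains a point of $H$ by density. This point is the barycenter of $\sigma\mu$ for some $\sigma\in\Sigma_{Ar+1}\subseteq\Sigma_{A\delta+1}$.

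Case 2. The measure $\psi_*\mu$ satisfies Proposition \ref{P:dich} (ii), with $\varphi$, $k$ and $s$. Then $\nu:=(s\circ\psi)^2\mu$ is a measure supported in a coset $x_0+G'$ of the group $G':=H\cap\ker(\varphi\circ\psi)$. By Proposition \ref{P:rank} (i), $\delta(G')\le\delta-k$. Apply the induction hypothesis in $G'$ to the translate of $\nu$ by $-x_0$. Extend the additive functions involved from $G'$ to $G$, and translate back. This gives $\tau\in\Sigma_{A(\delta-k)+1}$ such that $\tau\nu$ is nonzero and has a barycenter in $x_0+G'$. Then $\sigma:=(s\circ\psi)^2\tau\in\Sigma_{A\delta+1}$ is as required.
\cvd

\begin{remark}
Lemma \ref{L:flat} is the only source of the logarithms. Using instead the theorem of Reis and Rothvoss {\rm\cite{RR23}}, where $\gamma_n$ is replaced by $O(\log^3(2n))$, one obtains all our results with $\kappa(n)=O(n\log^6n)$.
\end{remark}

\section{Polynomial separation theorems between convex sets in groups}

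We begin with the example from the introduction.

\begin{example}{\rm
In $\Z^2$, let $C:=\{x_1=x_2\}$ and $D:=\{x_1+x_2=1\}$. An additive function that is bounded above on $C$ and below on $D$ vanishes at $(1,1)$ and $(1,-1)$, so it is zero. On the other hand, $(x_1-x_2)^2-(x_1+x_2-1)^2$ is negative on $C$ and positive on $D$.}
\end{example}

\begin{theorem}\label{T:finite}{\rm (Separation of finite sets)}
Let $X$ be a commutative group with $\delta:=\delta(X)<\infty$. Let $C_1,\dots,C_m$ be nonempty finite subsets of $X$ with $\bigcap_i\conv C_i=\emptyset$. There are polynomials $p_1,\dots,p_m$ of degree at most $2\kappa(\delta)+1$ such that
\[
p_1+\dots+p_m=0\qquad\text{and}\qquad p_i>0\ \text{on}\ C_i\quad(i=1,\dots,m).
\]
In particular, if $C$ and $D$ are disjoint finite convex subsets of $\Z^d$, some polynomial of degree $O(d\log^2d)$ is negative on $C$ and positive on $D$.
\end{theorem}
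\pf Put $k:=2\kappa(\delta)+1$. The tuples $(p_i|_{C_i})_i$ with $p_i\in\cP_k$ and $\sum_ip_i=0$ form a linear space of functions on the disjoint union of the $C_i$. If the conclusion fails, Lemma \ref{L:alt} gives nonnegative functions $\mu_i$ on $C_i$, not all zero, with $\sum_i\mu_i(p_i)=0$ for all such tuples. Hence
\begin{equation}\label{E:moments}
\mu_1(p)=\dots=\mu_m(p),\qquad p\in\cP_k.
\end{equation}
Taking $p=1$ shows that every $\mu_i$ is nonzero. By Theorem \ref{T:main}, there is $\sigma\in\Sigma_{\kappa(\delta)}$ such that $\sigma\mu_1$ is nonzero and has a barycenter $z\in X$. For every additive function $a$, both $\sigma$ and $\sigma a$ belong to $\cP_k$. By \eqref{E:moments}, each $\sigma\mu_i$ is therefore a measure with barycenter $z$. Proposition \ref{P:jensen} gives $z\in\bigcap_i\conv C_i$, a contradiction.
\cvd

\begin{definition}{\rm (Separation degree)}
The separation degree $\sep(X)$ is the least $k\ge1$ with the following property: for all finite $C,D\subseteq X$ with $\conv C\cap\conv D=\emptyset$, some $p\in\cP_k$ is negative on $C$ and positive on $D$. If there is no such $k$, then $\sep(X):=\infty$.
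\end{definition}

\begin{theorem}\label{T:degree}{\rm (Separation degree of a group)}
For every commutative group $X$, the following statements hold.
\begin{itemize}
\item[\rm(i)] $\sep(X)$ is finite if and only if $\delta(X)$ is finite, and in that case
\[
\delta(X)\le\sep(X)\le2\kappa(\delta(X))+1.
\]
\item[\rm(ii)] If $\delta(X)=0$, in particular if $X$ is semidivisible, then $\sep(X)\le2$.
\item[\rm(iii)] $\sep(X)=1$ if and only if $G$ is divisible or has rank at most one.
\end{itemize}
\end{theorem}
\pf (i) The upper bound is Theorem \ref{T:finite}. For the lower bound we use the parity example of Minsky and Papert \cite{MP69}. Let $\iota(e_1),\dots,\iota(e_r)$, with $r\ge1$, be a basis of a convex subgroup $H\cong\Z^r$ of $G$. For $I\subseteq\{1,\dots,r\}$ put $e_I:=\sum_{i\in I}e_i$. Let $C$ and $D$ consist of the $e_I$ with $|I|$ even and odd, respectively.

If $z\in\conv C$, then $\iota(z)$ lies in $H$, because $H$ is convex, and also in the unit cube. So $\iota(z)$ is a vertex of the cube, and being an extreme point it belongs to $\iota(C)$. The same holds for $D$, so the two convex hulls are disjoint. But
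\begin{equation}\label{E:parity}
\sum_I(-1)^{|I|}p(e_I)=0,\qquad p\in\cP_{r-1}.
\end{equation}
Hence no such $p$ is negative on $C$ and positive on $D$, and $\sep(X)\ge r$.

(ii) Suppose that finite sets $C_1,C_2$ are not strictly separated by $\cP_2$. As in the proof of Theorem \ref{T:finite}, they carry probability measures $\mu_1,\mu_2$ that agree on $\cP_2$. We may assume that $0\in\supp\mu_1$. Let $E$ be the span of $\iota(\supp\mu_1)$, and let $b$ and $\Gamma$ be the mean and the covariance matrix of $\iota_*\mu_1$ in $E$. By Proposition \ref{P:rank} (ii), $G\cap E$ is dense in $E$. Since $\Gamma$ is invertible, there are arbitrarily small $u\in E$ with $b+\Gamma u=\iota(z)$ for some $z\in X$.

Fix a linear projection $T:V\to E$ and put $q(x):=1+\langle u,T\iota(x)-b\rangle$. For small $u$, this polynomial of degree at most one is positive on $C_1\cup C_2$. The point $z$ is a barycenter of $q\mu_1$, and hence of $q\mu_2$. Thus $z\in\conv C_1\cap\conv C_2$.

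(iii) Suppose that finite sets $C,D$ are not strictly separated by $\cP_1$. Then the real convex hulls of $\iota(C)$ and $\iota(D)$ meet. If the rank is at most one, their intersection contains a point of $\iota(C\cup D)$. In any case it contains a rational convex combination of points of $\iota(C)$, which lies in $G$ if $G$ is divisible. Under either hypothesis, Proposition \ref{P:jensen} gives $\conv C\cap\conv D\ne\emptyset$.

Conversely, assume that $G$ has rank at least two and is not divisible. Choose a prime $p$ and $x,y\in X$ such that $\iota(x)\notin pG$ and $\iota(x),\iota(y)$ are independent. Put $C:=\{0,x\}$ and $D:=\{y,\,x-(p-1)y\}$. The corresponding segments of $V$ meet exactly in the point $\iota(x)/p$, which is not in $G$. So $\conv C\cap\conv D=\emptyset$, but no element of $\cP_1$ separates $C$ and $D$ strictly.
\cvd

We next pass to arbitrary convex sets. Write $\Delta_hp(x):=p(x+h)-p(x)$. Following Fr\'echet, a map $p$ from $X$ to a field is called a generalized polynomial of degree at most $k$ if $\Delta_{h_0}\cdots\Delta_{h_k}p=0$ for all $h_0,\dots,h_k\in X$. Every element of $\cP_k$ has this property.

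\begin{theorem}\label{T:convex}{\rm (Separation of convex sets)}
Let $C$ and $D$ be nonempty disjoint convex subsets of a commutative group $X$ with $\delta(X)<\infty$, and let $k:=\sep(X)$.
\begin{itemize}
\item[\rm(i)] If $X$ has finite rank, there are $p_1,\dots,p_N\in\cP_k$ such that $(p_1(x),\dots,p_N(x))$ is lexicographically negative on $C$ and lexicographically positive on $D$. Moreover, $p_1$ separates $C$ and $D$ properly: $p_1\le0$ on $C$, $p_1\ge0$ on $D$, and $p_1$ is not identically zero on $C\cup D$.
\item[\rm(ii)] In any rank, there are an ordered field $\R^*\supseteq\R$ and a generalized polynomial $p:X\to\R^*$ of degree at most $k$ that is negative on $C$ and positive on $D$.
\end{itemize}
\end{theorem}
\pf (i) The space $\cP_k$ has finite dimension. Let $e_x$ denote evaluation at $x$, and put
\[
B:=\{-e_x:x\in C\}\cup\{e_x:x\in D\}\subseteq\cP_k^*.
\]
By the definition of $k$, every finite subset of $B$ lies in an open half-space whose boundary contains $0$. So $0$ is not in the real convex hull of $B$. By \cite[Theorem 11.3]{Roc70}, some $p_1\in\cP_k$ is nonnegative and not identically zero on $B$. Repeat the argument with the elements of $B$ at which $p_1$ vanishes, if there are any. The dimension of their span drops at each step, so the process terminates.

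(ii) For each finite $F\subseteq C\cup D$, choose $p_F\in\cP_k$ negative on $F\cap C$ and positive on $F\cap D$. Take an ultrafilter on the family of these sets that contains $\{F:x\in F\}$ for every $x\in C\cup D$. Let $\R^*$ be the corresponding ultrapower of $\R$, and let $p(x)$ be the class of $(p_F(x))_F$. The signs and the difference identities pass to $p$.
\cvd

In infinite rank, real values do not suffice even for divisible groups. The following is a variant of Ritzenthaler's example in \cite[Example 5.1]{LM26}.

\begin{example}{\rm
Let $X$ be the group of finitely supported rational sequences. Let $C$ and $D$ consist of the nonzero sequences whose last nonzero entry is negative and positive, respectively. Suppose that a real polynomial $p$ satisfies $p\le0$ on $C$ and $p\ge0$ on $D$. Its restriction to $\Q^{n+1}$ is an ordinary polynomial, nonpositive for $x_{n+1}<0$ and nonnegative for $x_{n+1}>0$. So $p$ vanishes on $\Q^n$ for every $n$, that is, $p=0$.}
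\end{example}

On $\Z^2$ there need not be an affine function between a concave function and a larger convex function \cite{Kis08}. A rational function of bounded degree can be inserted instead.

\begin{theorem}{\rm (Sandwich theorem)}
Assume that $\delta:=\delta(X)<\infty$. Let $S\subseteq X$ be convex, $f:S\to\R$ convex and $g:S\to\R$ concave, with $g<f$ on $S$. For every nonempty finite $F\subseteq S$ there are $p\in\cP_{2\kappa(\delta)+1}$ and an everywhere positive $\sigma\in\Sigma_{\kappa(\delta)}$ such that $g<p/\sigma<f$ on $F$.
\end{theorem}
\pf Apply Lemma \ref{L:alt}, on two copies of $F$, to the cone of pairs $(\sigma f-p,\ p-\sigma g)$ with $p\in\cP_{2\kappa(\delta)+1}$ and $\sigma\in\Sigma_{\kappa(\delta)}$. If some pair is strictly positive, it suffices to add a small positive constant to $\sigma$. Otherwise there are $\mu,\nu\ge0$ on $F$, not both zero, that agree on $\cP_{2\kappa(\delta)+1}$ and satisfy $\mu(\sigma f)\le\nu(\sigma g)$ for all $\sigma\in\Sigma_{\kappa(\delta)}$. By Theorem \ref{T:main}, for some $\sigma$ the measures $\sigma\mu$ and $\sigma\nu$ have the same positive mass and a common barycenter $z$. Proposition \ref{P:jensen} gives $z\in S$ and $f(z)\le g(z)$, a contradiction.
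\cvd

\section{Applications to optimization problems in groups and to mixed-integer programs}

In this section $\delta(X)<\infty$, $\kappa:=\kappa(\delta(X))$, and $S\subseteq X$ is a nonempty convex set. We start with a theorem of the alternative.

\begin{theorem}\label{T:farkas}{\rm (Farkas lemma in groups)}
Let $h_j:S\to\R$, $j\in J$, be convex functions. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The system $h_j(x)\le0$ $(j\in J)$ has no solution in $S$.
\item[\rm(ii)] For every finite $F\subseteq S$ there are $\sigma_j\in\Sigma_\kappa$, all but finitely many zero, such that $\sum_j\sigma_jh_j>0$ on $F$.
\end{itemize}
\end{theorem}
\pf If $x$ is a solution, then (ii) fails for $F=\{x\}$. Conversely, suppose that (ii) fails for $F$. Lemma \ref{L:alt} gives a measure $\mu$ on $F$ with $\mu(\sigma h_j)\le0$ for all $j\in J$ and $\sigma\in\Sigma_\kappa$. Choose $\sigma$ by Theorem \ref{T:main}. By Proposition \ref{P:jensen}, a barycenter of $\sigma\mu$ lies in $S$ and solves the system.
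\cvd

Let $\cD$ be a convex cone in a commutative group $Y$, and let $\cD^*$ be the set of real additive functions on $Y$ that are nonnegative on $\cD$. We assume that $\cD=\{y:a(y)\ge0\ \forall a\in\cD^*\}$, as is the case for closed convex cones in $\R^m$. Consider the problem with cone constraints
\[
{\rm (OP)}\qquad\min f(x)\quad\text{subject to}\quad x\in S,\ \ g(x)\in\cD.
\]
Here $f:S\to\R$ is convex, and $g:S\to Y$ is concave in the sense that \eqref{E:comb} implies $rg(x)-\sum_ir_ig(x_i)\in\cD$. Thus $-a\circ g$ is convex for each $a\in\cD^*$. We assume that the optimal value $v$ is finite.

\begin{definition}{\rm (Rational multiplier and Lagrangian)}
A multiplier of order $k$ is a map $\Lambda:X\to\cD^*$ of the form
\[
\Lambda(x)=\frac1{\sigma_0(x)}\sum_{j=1}^m\sigma_j(x)a_j,\qquad a_j\in\cD^*,\quad\sigma_0,\dots,\sigma_m\in\Sigma_k,\quad\sigma_0>0\ \text{on}\ X.
\]
The set of these multipliers is denoted by $\mathcal M_k$. The Lagrangian is $L(\Lambda,x):=f(x)-\Lambda(x)(g(x))$.
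\end{definition}

The multipliers of order $0$ are the classical ones.

\begin{theorem}\label{T:gap}{\rm (Zero duality gap)}
With $F$ ranging over the nonempty finite subsets of $S$,
\[
v=\inf_F\ \sup_{\Lambda\in\mathcal M_\kappa}\ \min_{x\in F}L(\Lambda,x).
\]
In particular, if $S$ is finite, then $v=\sup_{\Lambda\in\mathcal M_\kappa}\min_{x\in S}L(\Lambda,x)$.
\end{theorem}
\pf For feasible $x$ we have $L(\Lambda,x)\le f(x)$, so the right-hand side is at most $v$. Let $t<v$. The system $f-t\le0$, $-a\circ g\le0$ $(a\in\cD^*)$ has no solution in $S$. Given $F$, Theorem \ref{T:farkas} yields
\[
\sigma_0\,(f-t)-\sum_j\sigma_j\,a_j\circ g>0\quad\text{on}\ F.
\]
This remains true after adding a small positive constant to $\sigma_0$. Dividing by $\sigma_0$ gives $\Lambda\in\mathcal M_\kappa$ with $L(\Lambda,\cdot)>t$ on $F$.
\cvd

The next result needs no Slater-type condition.

\begin{theorem}\label{T:saddle}{\rm (Saddle points)}
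Let $S$ be finite and let $\bar x$ be a solution of {\rm(OP)}. Assume either that $\bar x$ is the only solution, in which case put $e:=1$, or that $f$ is the restriction of an element of $\cP_e$. Then there is $\bar\Lambda\in\mathcal M_{\kappa+e}$ such that
\begin{equation}\label{E:saddle}
L(\Lambda,\bar x)\le L(\bar\Lambda,\bar x)\le L(\bar\Lambda,x),\qquad\forall(\Lambda,x)\in\mathcal M_{\kappa+e}\times S.
\end{equation}
Conversely, every $\bar x\in S$ that satisfies \eqref{E:saddle} for some $\bar\Lambda$ is a solution of {\rm(OP)}.
\end{theorem}
\pf We first find $b\in\cP_e$ that is convex on $S$, vanishes at every solution, and satisfies $b\le f-v$ on $S$. If $f$ is a polynomial, take $b:=f-v$. If $\bar x$ is the only solution, take $b(x):=a(x-\bar x)$, where $a$ is additive and $a(x-\bar x)\le f(x)-v$ on $S$. Such an $a$ exists. Otherwise the classical Farkas lemma would give a measure $\mu$ on $S$ with barycenter $\bar x$ and $\mu(f-v)<0$, contrary to Proposition \ref{P:jensen}.

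Choose $\eta>0$ such that $b$ takes no value in $(-\eta,0)$ on $S$. Then $b(b+\eta)\ge0$ on $S$, and hence
\begin{equation}\label{E:trick}
b^2(b+\eta)\le b(b+\eta)^2\le(f-v)(b+\eta)^2\quad\text{on}\ S.
\end{equation}
The system $f-v\le0$, $b+\eta\le0$, $-a\circ g\le0$ $(a\in\cD^*)$ has no solution in $S$. By Theorem \ref{T:farkas},
\[
\sigma_0\,(f-v)+\tau\,(b+\eta)-\sum_j\sigma_j\,a_j\circ g>0\quad\text{on}\ S
\]
for some $\sigma_0,\tau,\sigma_j\in\Sigma_\kappa$. After a perturbation, $\sigma_0$ and $\tau$ are everywhere positive. Multiplying by $b^2$ and using \eqref{E:trick}, we obtain
\[
\bar\sigma\,(f-v)-\sum_jb^2\sigma_j\,a_j\circ g\ge0\quad\text{on}\ S,\qquad\text{where}\quad\bar\sigma:=b^2\sigma_0+(b+\eta)^2\tau>0.
\]
So $\bar\Lambda:=\bar\sigma^{-1}\sum_jb^2\sigma_ja_j$ satisfies $L(\bar\Lambda,\cdot)\ge v$ on $S$. Since $b(\bar x)=0$, we have $L(\bar\Lambda,\bar x)=v$. Since $\bar x$ is feasible, $L(\Lambda,\bar x)\le v$ for every $\Lambda$. This proves \eqref{E:saddle}.

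Conversely, \eqref{E:saddle} shows that $-a(g(\bar x))$ is bounded above on the cone $\cD^*$, so $\bar x$ is feasible. Taking $\Lambda=0$ gives $f(\bar x)\le L(\bar\Lambda,x)\le f(x)$ for every feasible $x$.
\cvd

For mixed-integer programs, the multipliers can be chosen to depend on the integer variables only, and a single certificate is valid on the whole space.

\begin{theorem}\label{T:mixed}{\rm (Mixed-integer Farkas lemma and duality)}
Let $f,h_1,\dots,h_m:\R^d\times\R^n\to\R$ be convex in the usual sense, with $d\ge1$, and assume that $h:=\max_jh_j$ has bounded lower level sets. Put $\kappa:=\kappa(d)$, and let $\Sigma$ be the cone of sums of squares of polynomials of degree at most $\kappa+1$ in $x\in\R^d$.
\begin{itemize}
\item[\rm(i)] The system $h_j(x,y)\le0$ $(j=1,\dots,m)$ has no solution in $\Z^d\times\R^n$ if and only if there are $\sigma_1,\dots,\sigma_m\in\Sigma$ with
\[
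\sum_{j=1}^m\sigma_j(x)h_j(x,y)\ge1,\qquad\forall(x,y)\in\Z^d\times\R^n.
\]
\item[\rm(ii)] If the system has solutions in $\Z^d\times\R^n$, the minimum $v$ of $f$ over them satisfies
\[
v=\sup_{\substack{\sigma_0,\dots,\sigma_m\in\Sigma\\ \sigma_0>0}}\ \inf_{(x,y)\in\Z^d\times\R^n}\Big(f(x,y)+\sum_{j=1}^m\frac{\sigma_j(x)}{\sigma_0(x)}h_j(x,y)\Big).
\]
\end{itemize}
\end{theorem}
\pf Let $P_\varepsilon:=\{h\le\varepsilon\}\subseteq\R^d\times\R^n$. These sets are compact. If $P_0=\emptyset$, then $\min h>0$, and constant multipliers satisfy (i) by \cite[Theorem 21.1]{Roc70}. So assume that $P_0\ne\emptyset$.

Let $q$ be a finite convex function that is positive on $P_0$. It is positive on $P_\varepsilon$ for some $\varepsilon>0$, and the constraints $h_j\le\varepsilon$ satisfy the Slater condition. By \cite[Theorem 28.2]{Roc70}, there are $c_j\ge0$ with
\begin{equation}\label{E:KT}
q+\sum_jc_jh_j\ge q+\sum_jc_j(h_j-\varepsilon)\ge0\quad\text{on}\ \R^d\times\R^n.
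\end{equation}

(i) Sufficiency is clear. For necessity, let $\Pi$ be the projection of $P_0$ onto $\R^d$. It is a compact convex set without lattice points. Let $\mathcal A$ be the set of affine functions on $\R^d$ that are negative on $\Pi$. By \eqref{E:KT}, each $\ell\in\mathcal A$ is majorized by a nonnegative combination of the $h_j$.

Choose $R>0$ such that $\pm x_i-R\in\mathcal A$ for all $i$, and put $W:=\sum_i(x_i^{2\kappa+2}-R^{2\kappa+2})$. Multiplying the identity
\[
2R(x_i^2-R^2)=(x_i+R)^2(x_i-R)+(x_i-R)^2(-x_i-R)
\]
by $\sum_{l=0}^{\kappa}x_i^{2l}R^{2\kappa-2l}$ shows that $W$ is a sum of terms $\sigma\ell$ with $\sigma\in\Sigma$ and $\ell\in\mathcal A$. Let $\cC$ be the convex cone generated by $W$ and by the products $\sigma\ell$ with $\sigma\in\Sigma_\kappa$ and $\ell\in\mathcal A$. Every element of $\cC$ is majorized by some $\sum_j\sigma_jh_j$ with $\sigma_j\in\Sigma$. It therefore suffices to find an element of $\cC$ with a positive infimum on $\Z^d$.

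The cone $\cC$ lies in the finite-dimensional space $\mathcal U:=\cP_{2\kappa+1}\oplus\R W$. Let $e_x\in\mathcal U^*$ be evaluation at $x$, and let $e_\infty\in\mathcal U^*$ give the coefficient of $W$. With $\omega(x):=1+\sum_ix_i^{2\kappa+2}$, we have $e_x/\omega(x)\to e_\infty$ as $\|x\|\to\infty$. Hence
\[
\Omega:=\{e_x/\omega(x):x\in\Z^d\}\cup\{e_\infty\}
\]
is compact, and so is its real convex hull.

Suppose that some element of this hull is nonpositive on $\cC$. Write it as $\mu+\beta e_\infty$, where $\mu\ge0$ is finitely supported on $\Z^d$ and $\beta\ge0$. Since $e_\infty(W)=1$, we have $\mu\ne0$. Moreover, $\mu(\sigma\ell)\le0$ for all $\sigma\in\Sigma_\kappa$ and $\ell\in\mathcal A$. Theorem \ref{T:main} then gives $z\in\Z^d$ with $\ell(z)\le0$ for all $\ell\in\mathcal A$. This means that $z\in\Pi$, a contradiction.

So the hull is disjoint from the polar cone of $\cC$. By strong separation and the bipolar theorem, some element of the closure of $\cC$ is positive on $\Omega$. Since $\Omega$ is compact, the same holds for some $p\in\cC$. Then $p\ge\alpha\omega\ge\alpha$ on $\Z^d$ for some $\alpha>0$, as required.

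(ii) The right-hand side is clearly at most $v$. Let $t<v$. Applying (i) to $f-t,h_1,\dots,h_m$ gives $\sigma_0\,(f-t)+\sum_j\sigma_jh_j\ge1$ on $\Z^d\times\R^n$. For large $B>0$, \eqref{E:KT} with $q:=f-t+B$ gives $f-t+\sum_jc_jh_j\ge-B$. Hence
\[
(\sigma_0+1/B)(f-t)+\sum_j(\sigma_j+c_j/B)h_j\ge0\quad\text{on}\ \Z^d\times\R^n,
\]
and we divide by $\sigma_0+1/B>0$.
\cvd

The order of the multipliers cannot be lowered below $d$, even for linear programs. We use the familiar cube with its vertices cut off.

\begin{example}{\rm
Let $\mu$ be the uniform measure on $\{0,1\}^d$. By \eqref{E:parity}, no polynomial of degree less than $d$ is nonzero at exactly one vertex. So the compact set $K:=K_{d-1}(\mu)\subseteq[0,1]^d$ contains no vertex. For a small $\varepsilon\in(0,1)$, all the affine functions
\[
h_w(x):=\varepsilon-\sum_{i:\,w_i=0}x_i-\sum_{i:\,w_i=1}(1-x_i),\qquad w\in\{0,1\}^d,
\]
are therefore nonpositive on $K$.

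Minimize $f(x):=-\sum_ix_i$ over $\Z^d$ subject to $0\le x_i\le1$ and $h_w(x)\le0$ for all $w\ne0$. The only feasible point is $0$, so $v=0$. Suppose that multipliers of order $d-1$, with denominator $\sigma_0$, make the Lagrangian at least $t$ on $\{0,1\}^d$. Multiply by $\sigma_0$ and apply $\mu$. Since all constraints hold on $K$, we obtain $\mu(\sigma_0\,(f-t))\ge0$. But $f=h_0-\varepsilon\le-\varepsilon$ on $K$, so $t\le-\varepsilon$. Thus there is a duality gap.}
\end{example}

\begin{remark}
The saddle point theorems of {\rm\cite[section 6]{LM26}} use constant multipliers. They require a Slater-type condition together with divisibility, convex-likeness or a separation condition on the image of the problem. For convex problems over a finite convex set, Theorems \ref{T:gap} and \ref{T:saddle} dispense with these conditions by letting the multiplier vary rationally with the point. They are existence results, and we do not claim that the certificates can be verified efficiently.
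\end{remark}

\section{Conclusions}

A commutative group admits a separation theorem of bounded degree exactly when its lattice rank $\delta$ is finite. The least degree is at most two when $\delta=0$, and in general it lies between $\delta$ and $O(\delta\log^2\delta)$. The same order of degree suffices for the Farkas lemma, the sandwich theorem and Lagrangian duality, and in particular it closes the duality gap of convex mixed-integer programs with a bounded relaxation. We have not determined whether the logarithmic factor is needed. We know of no example excluding $\sep(\Z^d)=d$, nor of a measure $\mu$ on $\Z^d$ for which $K_d(\mu)$ contains no lattice point.

\end{document}
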